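# Independence, repetition and capacity: tight bounds for the ℓ₀-sampling framework

Claude

*Autonomous unpublished manuscript*

**Abstract** Cormode and Firmani describe ℓ₀-samplers by three steps: sampling with a $k$-wise independent hash function, $s$-sparse recovery, and selection of a recovered item. We determine how uniform the output can be when the first two steps are repeated $r$ times and the selection rule is arbitrary, but must work for every $k$-wise independent family. For fixed $k$, a large enough universe and a small constant success probability, the least relative error is
$$\Theta\big(r^{-\lfloor k/2\rfloor}(r+s)^{-\lfloor (k-1)/2\rfloor}\big).$$
The lower bound holds even if the rule sees the whole input. The upper bound uses a factor-two estimate of the support size, which is unnecessary when $r\ge\max(s,4k)$. Within this framework, pairwise independence therefore needs $\Omega(1/\epsilon)$ repetitions for error $\epsilon$, whatever the value of $s$. For fixed $k$ and failure probability $\delta$, the least total capacity $rs$ is $\Theta(\epsilon^{-1/(k-1)}+\log 1/\delta)$.

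**Keywords** Sampling · Distinct elements · Limited independence · Lower bounds

## 1 Introduction

An ℓ₀-sampler summarizes a vector under insertions and deletions, and on request returns a nearly uniform non-zero coordinate. Such summaries are a basic tool for dynamic graph, geometric and database problems. Cormode and Firmani [5] showed that the main constructions [1, 6, 8, 10, 12] share one design. Hashing thins the input at geometrically decreasing rates, sparse recovery lists the survivors when there are at most $s$ of them, and a selection rule picks one.

The constructions pay for accuracy in different ways. The main theorem of [5] uses one hash function, with independence and capacity both of order $\log 1/\epsilon+\log 1/\delta$. The sampler of Frahling, Indyk and Sohler [8], as analyzed in [5], uses pairwise independence and capacity one, but $O(\epsilon^{-1}\log 1/\delta)$ repetitions. These results do not say how the three resources can be exchanged, or whether a better selection rule would need less of them. The known lower bound for min-wise hashing [13] covers only the rule that returns the smallest hash value.

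In this work we find the exchange rate for all selection rules that rely on $k$-wise independence alone. For a large universe and a small constant success probability, and given an estimate of the support size, the least relative error is within a factor $k^{O(k)}$ of
$$E_k(r,s)=r^{-\lfloor k/2\rfloor}(r+s)^{-\lfloor (k-1)/2\rfloor}.$$

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $1/E_k(r,s)$ | $r$ | $r(r+s)$ | $r^2(r+s)$ | $r^2(r+s)^2$ |

Thus every added degree of independence gains a factor of at least $r$. Capacity helps only at every second degree, and only once $s$ exceeds $r$. For fixed $k$, a budget $rs$ is best spent on repetitions.

It follows that both constructions above can be improved, and we determine by how much. For pairwise independence, the product $\epsilon^{-1}\log 1/\delta$ becomes a sum. In the main theorem of [5], the independence drops to $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ at the same total capacity, up to a constant factor. Our lower bounds concern this framework. They do not restrict samplers that exploit a particular hash family.

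**Outline** Section 1.1 defines the model. Sections 2.1 and 2.2 prove the lower bound, and Sect. 2.3 gives matching selection rules. We collect the results in Sect. 2.4 and relate them to earlier work in Sect. 2.5.

### 1.1 The sampling problem under limited independence

Let $a\in\mathbb Z^n$ be non-zero and let $N=|\operatorname{supp}a|$. A *family* is a distribution over functions $[n]\to[0,1)$. It is *$k$-wise independent* if the values at any $k$ distinct points are independent and uniform. Throughout, $k\ge2$.

**Definition 1** ($(k,r,s)$-sampler) The sampler is run with a $k$-wise independent family $\mathcal F$.

1. SAMPLING. Draw $h_1,\dots,h_r$ independently from $\mathcal F$. For each level $0\le j\le J=\lceil\log_2(16nr)\rceil$, let $S_{\rho,j}=\{i\in\operatorname{supp}a: h_\rho(i)<2^{-j}\}$.
2. RECOVERY. Each $S_{\rho,j}$ of size at most $s$ is recovered. Larger sets are reported as dense.
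3. SELECTION. A randomized rule, which does not depend on $\mathcal F$, returns a recovered item or FAIL.

Let $P_i$ be the probability of returning $i$, and let $P=\sum_iP_i$. The sampler has *failure probability* $\delta$ and *relative error* $\epsilon$ if, for every such $\mathcal F$ and every $a$,
$$P\ge1-\delta\qquad\text{and}\qquad P_i/P=(1\pm\epsilon)/N\quad\text{for all }i\in\operatorname{supp}a.\tag{1}$$

In the lower bound, the rule may read $a$ and $h_1,\dots,h_r$ in full. We use only the following property.

(∗) For some $\rho$, fewer than $s$ items of $\operatorname{supp}a$ have a smaller value of $h_\rho$ than the returned item.

The bound therefore holds for any spacing of the levels. It also holds for finite hash ranges, because rounding preserves $k$-wise independence.

Our upper bounds use only the output of the recovery step and, where stated, an estimate of $N$. As in [5], replacing perfect recovery by a randomized structure adds an error bounded by the probability that some structure errs.

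## 2 The accuracy of the sampling process

Write $d=k-1$ and $m=\lfloor d/2\rfloor$, so that $E_k(r,s)=r^{-d}(1+s/r)^{-m}$. Constants are absolute unless $k$ is said to be fixed.

### 2.1 Two hard hash families

We single out item 1. Given its hash value, the other items need only be $d$-wise independent. This lets them crowd, with small probability, into a short window at $\lambda$ times their usual density.

A symmetric rule with success probability $\sigma$ normally returns item 1 from a given repetition with probability about $\sigma/(rN)$. From a crowded repetition it can do so with probability only $O(1/(\lambda N))$. No polynomial of degree $d$ in $\lambda$ behaves in this way, and we turn the discrepancy into a bias.

Fix $0<\sigma\le1$ and let $\operatorname{supp}a=[N]$. Set
$$A=16r/\sigma,\qquad \lambda_j=1+Aj^2\ \ (1\le j\le k),\qquad \Lambda=\lambda_k,$$
$$t=\lceil\sqrt{1+s/r}\,\rceil,\qquad b=(k+1)^2t^2,\qquad W=(2\Lambda b)^k,$$
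$$p=b/(N-1),\qquad \theta=Ap,\qquad \tau=2\theta W.$$
Then $b\ge36$ and $Ab\ge2s$. We assume $N\ge(krs/\sigma)^{Ck}$ for a large constant $C$, so that $\Lambda p\le1/2$ and $\tau\le1/(50\sqrt b)$.

The *window* is $[0,p)$. Let $\beta_\lambda$ be the distribution $\mathrm{Bin}(N-1,\lambda p)$, and let $\beta=\beta_1$. The *bulk* is the set of integers in $[b,b+\sqrt b)$. We use three elementary facts.

- **(B1)** A binomial variable with mean $M$ is below $M/2$ with probability at most $4/M$. This is Chebyshev's inequality.
- **(B2)** If $X\sim\beta_\lambda$, $\lambda\le\Lambda$ and $u\le k$, then $\mathbf E(X+2b)^u\le(2\Lambda b)^u$. This follows from $\mathbf EX^u\le(\mathbf EX+u)^u$ and Minkowski's inequality.
- **(B3)** On the bulk, $\beta(x)\ge1/(50\sqrt b)$. Indeed, $b$ is the mode, so Chebyshev's inequality gives $\beta(b)\ge3/(16\sqrt b)$. On the bulk, $\beta(x+1)/\beta(x)\ge(1-1/\sqrt b)^2$.

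The $u$-th moment of a signed measure $\pi$ is $\sum_x\pi(x)x^u$. The first lemma imitates the low moments of a crowded window by a signed measure whose positive part lies in the bulk.

**Lemma 1** (Hiding a crowded window) *Let $H=50(k+1)e^{2k+2}(2\Lambda)^db^m$. For $6\le\lambda\le\Lambda$ there is a signed measure $\beta'_\lambda$ on $\{0,\dots,N-1\}$ with $\beta'_\lambda\le H\beta$ pointwise, such that $\beta_\lambda-\beta'_\lambda$ has zero moments of orders $0,\dots,d$ and a $k$-th moment of absolute value at most $W$.*

*Proof* Let $X\sim\beta_\lambda$. For an offset $o\in\{0,\dots,t-1\}$, take the bulk nodes $x_j=b+o+jt$ for $0\le j\le2m$. If $k$ is even, add the node $0$. In both cases there are $k$ nodes.

Give each node $z$ the mass $\mathbf E L_z(X)$, where $L_z$ is its Lagrange polynomial. This measure has the same moments as $\beta_\lambda$ up to order $d$. The $k$-th moments differ by $\mathbf E\prod_z(X-z)$, which has absolute value at most $W$ by (B2). Let $\beta'_\lambda$ be the average of these measures over the $t$ offsets.

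For a bulk node,
$$|L_{x_j}(X)|\le\frac{(X+2b)^{2m}}{t^{2m}\,j!\,(2m-j)!}\Big(\frac Xb\Big)^{d-2m}.$$
Using (B2) and $\sqrt b/t=k+1$, we get
$$\mathbf E|L_{x_j}(X)|\le(2\Lambda)^db^m\frac{(2k+2)^{2m}}{(2m)!}\le e^{2k+2}(2\Lambda)^db^m.$$
Different offsets use disjoint bulk nodes, so averaging divides this bound by $t$. By (B3), $\beta'_\lambda\le H\beta$ on the bulk.

It remains to treat the node $0$ when $k$ is even. The number of bulk nodes is odd, so $-L_0(X)=\prod_j(X/x_j-1)$. Since $b\le x_j\le3b/2$, this product is at least $1$ when $X\ge3b$. It is always at least $-1$: if it is negative, then $X<3b/2$ and every factor lies in $[-1,1/2]$. By (B1), $\Pr[X\ge3b]\ge1/2$. Hence $\beta'_\lambda(0)\le0$. □

The node $0$ receives no positive mass, so it costs nothing. This is the source of the dependence on the parity of $k$.

**Lemma 2** (Extrapolation) *There are $c_1,\dots,c_k\in[-2,2]$ such that $\nu=\beta-\sum_jc_j\beta_{\lambda_j}$ has zero moments of orders $0,\dots,d$.*

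*Proof* The $u$-th moment of $\beta_\lambda$ is a polynomial of degree at most $u$ in $\lambda$. We may therefore take the Lagrange weights that extrapolate from $\lambda_1,\dots,\lambda_k$ to $1$. They satisfy
$$|c_j|=\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le2.\qquad\square$$

Now put
$$\eta=\frac1{2kH},\qquad\kappa_0=2\eta\sum_{j=1}^k(\beta_{\lambda_j}-\beta'_{\lambda_j}),\qquad\kappa_1=\kappa_0+\eta\nu.$$
For $z\in\{0,1\}$, the measure $\kappa_z$ has zero moments up to order $d$. Its $k$-th moment $M_z$ satisfies $|M_z|\le\eta(4k+1)W\le W$.

Let $\zeta$ have mass $(-1)^{k-j}\binom kj/k!$ at $b+j$ for $0\le j\le k$. It is supported on the bulk, and $|\zeta|\le1$. Its moments vanish up to order $d$, and its $k$-th moment is $1$.

The family $\mathcal F_z$ is defined as follows.

1. Draw $h(1)$ uniformly.
2. If $h(1)<\theta$, draw a count $X$ from $\beta+\kappa_z$. Otherwise draw it from $\beta-\frac{\theta}{1-\theta}M_z\zeta$.
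3. Choose a uniform $X$-subset of $\{2,\dots,N\}$. Give its items independent uniform values in the window. Give the other items of $\{2,\dots,N\}$ independent uniform values in $[p,1)$.
4. Hash the items outside $[N]$ independently and uniformly.

Let $\mathcal U$ denote the fully independent family.

**Lemma 3** (Validity of the families) *Each $\mathcal F_z$ is well defined, is $k$-wise independent, and is within total variation distance $\tau$ of $\mathcal U$.*

*Proof* Both measures in step 2 have total mass one. Lemma 1 gives $\beta+\kappa_0\ge2\eta\sum_j\beta_{\lambda_j}\ge0$. Since $c_j\le2$, we also have $\beta+\kappa_1\ge0$. The second measure differs from $\beta$ only on the bulk, and by at most $\tau$ at each point. It is non-negative by (B3).

The joint law of any $u$ items of $\{2,\dots,N\}$ is determined by the moments of $X$ up to order $u$. It is the uniform product law if these moments agree with those of $\beta$. Conditioned on $h(1)$, they agree up to order $k-1$, which handles the $k$-tuples containing item 1. Unconditionally, $X$ has law $\beta+\theta(\kappa_z-M_z\zeta)$. Its moments agree up to order $k$, which handles the other $k$-tuples.

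Finally, the two branches of step 2 contribute at most $\theta$ and $\theta W$ to the distance from $\mathcal U$. For the second we used $\sum_x|\zeta(x)|=2^k/k!\le2$. □

### 2.2 Analysis of an arbitrary selection rule

**Lemma 4** (Unavoidable bias) *Let $N\ge(krs/\sigma)^{Ck}$ for a large enough constant $C$. Suppose that a rule with property (∗) satisfies (1) with $1-\delta=\sigma$, on one vector with support $[N]$ and for every $k$-wise independent family. Then*
$$\epsilon\ge\sigma\eta/8\ge(\sigma/k)^{O(k)}E_k(r,s).$$

*Proof* Let the rule return a pair $(\rho,i)$, where the repetition $\rho$ witnesses (∗) for the item $i$. Before running it, permute the items of $[N]$ and the repetitions at random, and undo the permutations afterwards. A permuted family is still $k$-wise independent, and the conditions in (1) are linear in the $P_i$. The new rule therefore has the same guarantee, and it treats items symmetrically and repetitions symmetrically.

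*The effect of crowding.* Consider the following experiment. The functions $h_2,\dots,h_r$ come from $\mathcal U$. The value $h_1(1)$ is uniform, and the rest of $h_1$ is generated by steps 3 and 4 with $X\sim\beta_\lambda$. Let $\Phi(\lambda)$ be the probability that $h_1(1)<\theta$ and the rule returns $(1,1)$.

For $\lambda=1$, all functions come from $\mathcal U$. By symmetry, $N\Phi(1)$ is the probability of returning some pair $(1,i)$ with $h_1(i)<\theta$. Repetition 1 is used with probability at least $\sigma/r$. By (∗), a value of at least $\theta$ can be returned only if fewer than $s$ items lie below $\theta$. Since $N\theta\ge Ab\ge2s$, (B1) gives
$$N\Phi(1)\ge\sigma/r-1/A.$$

For $\lambda=\lambda_j$, compare with the experiment in which item 1 also enters the window of $h_1$ with probability $\lambda p$. That experiment is symmetric in all $N$ items. The uniform law of $h_1(1)$ has density $1/\lambda$ with respect to the new law inside the window, and density at most $2$ outside it. An item outside the window can be returned from repetition 1 only if the window holds fewer than $s$ items. Hence, by (B1),
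$$0\le N\Phi(\lambda_j)\le\frac1{\lambda_j}+2\cdot\frac4{\lambda_jb}\le\frac2{Aj^2}.$$
With Lemma 2, these two estimates give
$$N\Big(\Phi(1)-\sum_jc_j\Phi(\lambda_j)\Big)\ge\frac\sigma r-\frac8A=\frac\sigma{2r}.\tag{2}$$

*Comparison of the families.* Let $\Psi(\mathcal D,\mathcal E)$ be the probability of returning $(1,1)$ when $h_1\sim\mathcal D$ and $h_2,\dots,h_r\sim\mathcal E$. This is linear in $\mathcal D$, and $P_1(\mathcal F_z)=r\Psi(\mathcal F_z,\mathcal F_z)$.

In the difference $\Psi(\mathcal F_1,\mathcal U)-\Psi(\mathcal F_0,\mathcal U)$, the branch $h_1(1)<\theta$ contributes exactly $\eta\big(\Phi(1)-\sum_jc_j\Phi(\lambda_j)\big)$. In the other branch, the two laws of $X$ differ pointwise by at most $100\sqrt b\,\tau\beta$, by (B3). That branch contributes at most $100\sqrt b\,\tau\,\Psi(\mathcal U,\mathcal U)\le100\sqrt b\,\tau/(rN)$ in absolute value.

Under $\mathcal F_z$, item 1 is among the $s$ smallest of $h_1$ with probability at most $s/N+\tau$. For each such $h_1$, changing the other repetitions from $\mathcal U$ to $\mathcal F_z$ alters any probability by at most $r\tau$. Thus
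$$|\Psi(\mathcal F_z,\mathcal F_z)-\Psi(\mathcal F_z,\mathcal U)|\le(s/N+\tau)\,r\tau.$$
Combining these bounds with (2),
$$N\big(P_1(\mathcal F_1)-P_1(\mathcal F_0)\big)\ge\sigma\eta/2-100\sqrt b\,\tau-2r^2(s+N\tau)\tau.$$

On the other hand, (1) gives $|NP_1(\mathcal F_z)-P(\mathcal F_z)|\le\epsilon$, and Lemma 3 gives $|P(\mathcal F_z)-P(\mathcal U)|\le r\tau$. So the left side is at most $2\epsilon+2r\tau$.

Since $N\tau\le4AbW$, the terms containing $\tau$ sum to at most $(krs/\sigma)^{O(k)}/N$. Also $1/(\sigma\eta)\le(krs/\sigma)^{O(k)}$. For large $C$, those terms therefore sum to at most $\sigma\eta/4$, and $\epsilon\ge\sigma\eta/8$. The last inequality of the lemma follows from $\Lambda\le17k^2r/\sigma$ and $b\le4(k+1)^2(1+s/r)$. □

### 2.3 Selection rules that meet the bound

We give one rule for each of the two ways of choosing a level that are studied in [5].

#### 2.3.1 Fixed-level recovery

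This rule pools one level across the repetitions. It accepts with a probability that varies smoothly with the size of the pool.

**Lemma 5** (Fixed-level rule) *Given an estimate $\tilde N\in[N,2N]$, there is a $(k,r,s)$-sampler with failure probability $e^{-r/64}$ and relative error $k^{O(k)}E_k(r,s)$.*

*Proof* If $N\le s$, level 0 is recovered and we sample exactly. Assume $N>s$. We first obtain success probability $1/32$.

Choose the level $j$ whose rate $q=2^{-j}$ satisfies $s/8<r\tilde Nq\le s/4$. Then $\mu=Nq$ lies in $(s/(16r),\,s/(4r)]$.

Let $\psi(x)=\Pr[Z>x]$, where $Z$ is $1/2$ plus a sum of $k$ independent uniform variables on $[0,1/(2k)]$. Then $\psi(x)=1$ for $x\le1/2$ and $\psi(x)=0$ for $x\ge1$. Each differentiation replaces one of the $k$ averaging steps by a difference quotient. So $\psi$ has $d$ continuous derivatives, and $|\psi^{(d)}|\le(4k)^d$.

Let $T=\sum_\rho|S_{\rho,j}|$. Return each pair $(\rho,i)$ with $i\in S_{\rho,j}$ with probability $\psi((T-1)/s)/s$, and fail otherwise. These probabilities sum to at most one. They vanish when $T>s$, and in particular when some set is dense, so the rule can be carried out.

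Put $Y=\sum_{\rho\ge2}|S_{\rho,j}|$ and $f(x)=\mathbf E\,\psi((x+Y)/s)$. Let $X_i$ have the law of $|S_{1,j}|-1$ conditioned on $i\in S_{1,j}$. Then
$$P_i=\frac{rq}s\,\mathbf Ef(X_i).$$
Since $\mathbf E[X_i+Y]\le s/4$, Markov's inequality gives $\mathbf Ef(X_i)\ge1/2$. Hence $P\ge1/32$.

For every $i$, the moments of $X_i$ up to order $d$ are those of $X\sim\mathrm{Bin}(N-1,q)$. Let $\omega$ be a monic polynomial of degree $d$ with real roots that is non-negative on $\{0,1,2,\dots\}$. Let $g$ be the Hermite interpolant of $f$ at these roots. Then $\deg g<d$ and $|f-g|\le(4k/s)^d|\omega|/d!$. It follows that
$$|\mathbf Ef(X_i)-\mathbf Eg(X)|\le\Delta:=e^{4k}s^{-d}\,\mathbf E\omega(X)$$
for all $i$, so the relative error is at most $4\Delta$. There are two cases.

- If $s\le r$, take $\omega(x)=x(x-1)\cdots(x-d+1)$. Then $s^{-d}\mathbf E\omega(X)\le(\mu/s)^d\le r^{-d}$.
- If $s>r$, take $\omega(x)=x^{d-2m}(x-\mathbf EX)^{2m}$, and let $M=s/r\ge\max(1,\mathbf EX)$. The bound $\mathbf E\exp(\pm(X-\mathbf EX)/\sqrt M)\le e$ gives $\mathbf E(X-\mathbf EX)^{4m}\le k^{O(k)}M^{2m}$. Also $\mathbf EX^2\le2M^2$. By Cauchy–Schwarz, $s^{-d}\mathbf E\omega(X)\le k^{O(k)}s^{-d}M^{d-m}=k^{O(k)}r^{m-d}s^{-m}$.

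In both cases $\Delta\le k^{O(k)}E_k(r,s)$.

To lower the failure probability, form disjoint groups of $r_l=\lceil r/(4l^2)\rceil$ repetitions, for $l=1,\dots,\lceil r/2\rceil$. Their total size is an integer below $r\pi^2/24+(r+1)/2<r+1$, so there are enough repetitions. Apply the rule above to each group and keep the first success. The failure probability is at most $(31/32)^{r/2}\le e^{-r/64}$.

Conditioned on success, group $l$ is used with probability at most $32(31/32)^{l-1}$. Moreover, $E_k(r_l,s)\le(4l^2)^dE_k(r,s)$. The claim follows because $\sum_l(31/32)^{l-1}(4l^2)^d\le k^{O(k)}$. □

#### 2.3.2 Greedy-level recovery

The second rule needs only 1-sparse recovery, and no estimate of $N$. Call a level *thin* if at most $r/2$ repetitions are non-empty there. Find the highest level at which some repetition holds exactly one item. If this level exists and is thin, choose uniformly among the repetitions holding exactly one item there, and return that item. Otherwise fail.

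**Lemma 6** (Greedy-level rule) *For $r\ge4k$, this $(k,r,1)$-sampler has failure probability $2e^{-r/10}$ and relative error $(O(1)/r)^{k-1}$.*

*Proof* Let $\mu_j=N2^{-j}$. Pairwise independence gives
$$\Pr[|S_{\rho,j}|=1]\ge\mu_j-\mu_j^2,\qquad\Pr[S_{\rho,j}\ne\emptyset]\le\mu_j,\qquad\Pr[S_{\rho,j}=\emptyset]\le1/\mu_j.$$

Consider the level with $1/8<\mu_j\le1/4$. It contains a singleton except with probability $(1-7/64)^r$. By Hoeffding's inequality, it is thin except with probability $e^{-r/8}$. Every level above a thin level is thin, so the rule succeeds when both events hold. This proves the failure bound. As $r\ge8$, it also gives $P\ge1/10$.

Let $B_{i,j}$ be the event that $S_{1,j}=\{i\}$ and $S_{1,j+1}=\emptyset$, where $S_{1,J+1}=\emptyset$ by convention. Given $B_{i,j}$, let $w_j$ be the probability that the rule returns the item of repetition 1 at level $j$. This depends only on the other repetitions, and not on $i$. We have $P_i=r\sum_jw_j\Pr[B_{i,j}]$.

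Conditioned on $h_1(i)$, the other items are $d$-wise independent. The inclusion–exclusion sums of orders $d-1$ and $d$ bracket the probability that none of them is in $S_{1,j}$. These sums do not depend on $i$, and they differ by at most $\mu_j^d/d!$. Therefore, for any two items $i,i'$ of the support,
$$N|P_i-P_{i'}|\le\sum_j r\,w_j\,\mu_j^k/d!.\tag{3}$$

Suppose first that $\mu_j\le16$ and $j<J$. Each other repetition has a singleton above level $j$ with probability at least $\min(\mu_j,1)/8$. To see this, use level $j+1$ if $\mu_j\le1$, and the level with mean in $(1/4,1/2]$ otherwise. Hence $w_j\le2e^{-r\mu_j/256}$. This bound also holds for $j=J$, where $r\mu_J\le1/16$.

Write $y_j=r\mu_j$ and use $y^d/d!\le512^de^{y/512}$. These levels contribute to (3) at most
$$2(512/r)^d\sum_jy_je^{-y_j/512}=O\big((512/r)^d\big),$$
because the $y_j$ form a geometric sequence with ratio $1/2$.

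Suppose next that $\mu_j>16$. The level is thin only if at least $r/2$ other repetitions are empty, so $w_j\le2^r\mu_j^{-r/2}$. Since $k-r/2\le-1$, these levels contribute at most $2\cdot16^k\,r2^{-r}/d!$. This is $(O(1)/r)^d$, because $r^k2^{-r}\le k!/(\ln2)^k$.

Dividing (3) by $P$ bounds the relative error. □

### 2.4 Main result

Lemmas 4, 5 and 6 give the three parts of our theorem.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for all $k\ge2$ and $r,s\ge1$.*

1. *If $0<\sigma\le1$ and $n\ge N_0=\lceil(krs/\sigma)^{Ck}\rceil$, every $(k,r,s)$-sampler with failure probability $1-\sigma$ has relative error at least $(\sigma/k)^{Ck}E_k(r,s)$. This error occurs on a vector with $N_0$ non-zero entries, even if the selection rule reads the vector and the hash functions in full.*
2. *Given $\tilde N\in[N,2N]$, some $(k,r,s)$-sampler has failure probability $e^{-r/64}$ and relative error at most $k^{Ck}E_k(r,s)$.*
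3. *If $r\ge4k$, some $(k,r,1)$-sampler that needs no estimate of $N$ has failure probability $2e^{-r/10}$ and relative error at most $(C/r)^{k-1}$.*

The definition in [5] also allows an additive error in each output probability. If that error is $\gamma$, part 1 bounds $\epsilon+\gamma N_0$ from below.

**Corollary 1** (Least capacity) *Fix $k$. Let $0<\epsilon,\delta\le1/2$ and $n\ge\max\{(2k/\epsilon)^{Ck},\log_2 1/\delta\}$. The least value of $rs$ for a $(k,r,s)$-sampler with relative error $\epsilon$ and failure probability $\delta$ is*
$$\Theta\big(\epsilon^{-1/(k-1)}+\log1/\delta\big).$$

*Proof* Part 3 gives the upper bound. For the first term of the lower bound we may assume $rs\le1/\epsilon$. Then part 1 applies with $\sigma=1/2$, and $E_k(r,s)\ge(2rs)^{-(k-1)}$.

For the second term we may assume $s<n$. Use the family $\mathcal U$ and $N=s+1$. With probability $2^{-r(s+1)}$, all hash values on the support are at least $1/2$ and no item is recovered. Hence $2rs\ge\log_21/\delta$. □

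**Corollary 2** (Least independence) *Let $\epsilon$ be sufficiently small, $\delta\le1/2$, and $K=\log(1/\epsilon)/\log\log(1/\epsilon)$. Relative error $\epsilon$ and failure probability $\delta$ are achievable with $rs=O(\log1/\epsilon+\log1/\delta)$ and $k=O(K)$. Conversely, if $n\ge1/\epsilon$ and $rs\le\log^{O(1)}(1/\epsilon)$, every such $(k,r,s)$-sampler has $k=\Omega(K)$. The converse holds even if an additive error $\epsilon$ is also allowed.*

*Proof* The first claim follows from part 3, with $r$ a large constant times $\log1/\epsilon+\log1/\delta$.

For the converse, suppose that $k\le cK$ for a small constant $c$, and take $\sigma=1/2$. Then $N_0\le\epsilon^{-1/4}\le n$, and the lower bound in part 1 is at least $\epsilon^{1/2}$. This exceeds $\epsilon+\epsilon N_0$. □

### 2.5 Comparison with previous results

#### 2.5.1 Full independence

With fully independent hashing, symmetry gives relative error zero. Jowhari, Sağlam and Tardos [10] derandomize such a sampler with a specific generator, which puts it outside Definition 1.

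The space lower bounds of [10] and of Kapralov et al. [11] hold for all algorithms, and the latter already shows that space must grow with $\log1/\delta$. Those bounds apply even to finding an arbitrary non-zero coordinate, so they say nothing about the dependence on $\epsilon$ or $k$.

#### 2.5.2 Limited independence

The case $r=s=1$, with the minimum always returned, is approximate min-wise hashing [3]. Indyk [9] proved that independence $O(\log1/\epsilon)$ suffices for it. Pătraşcu and Thorup [13] proved that this is necessary, which is the closest earlier lower bound to ours. Chen, Huang, Li and Wang [4] recently gave tight bounds for the set of several smallest keys.

These lower bounds fix the selection rule and use one hash function. Theorem 1 covers every rule that chooses among the $s$ smallest keys of $r$ functions, including rules that may fail. By Corollary 2, the $\Omega(\log1/\epsilon)$ bound does not carry over to such rules.

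Feigenblat, Porat and Shiftan [7] and Thorup [15] showed that keeping many small keys compensates for low independence in estimation problems. For sampling with one function, our theorem gives the exact rate $s^{-\lfloor(k-1)/2\rfloor}$ for fixed $k$.

Several of our tools come from earlier work:

- Making the other hash values depend on that of a distinguished key follows [13].
- The reduction of exchangeable $k$-wise independent distributions to a moment problem is standard; see [2].
- Interpolation at the squares, in Lemma 2, is the device behind the dual polynomial for OR [14].
- The inclusion–exclusion step in Lemma 6 follows [9].

#### 2.5.3 Pairwise independence

For $k=2$, the analysis in [5] of the sampler of [8] uses $O(\epsilon^{-1}\log(1/\delta)\log^2n)$ bits. Combining Lemma 6 with the 1-sparse structure of [5] gives $O((\epsilon^{-1}+\log1/\delta)\log^2n)$ bits. Here $r$ and the weights are assumed polynomial in $n$, and the fingerprints add a polynomially small error.

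Since $E_2(r,s)=1/r$, the $1/\epsilon$ repetitions cannot be replaced by larger recovery structures, as long as the universe is polynomially larger than $rs$.

The experiments in [5] compare repeated pairwise hashing with a single 3-wise independent function. For a total capacity $R$, the best worst-case errors of these two designs have the same order, $1/R$. Spending that capacity on repetitions of the 3-wise independent function gives order $1/R^2$. These are worst cases over all families, and they need not describe the polynomial family used in those experiments.

## 3 Concluding remarks

For fixed $k$, we have determined up to constant factors the relative error that $k$-wise independence can guarantee in the framework of sampling, recovery and selection. The optimal total capacity is reached by 1-sparse recovery with a greedy rule applied across all repetitions.

Three questions remain. The first is the exact form of the factor $k^{O(k)}$. The second is the corresponding trade-off when error is measured in total variation distance. The third is whether random polynomials over a prime field are as bad on some input as the families built here.

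## References

1. Barkay, N., Porat, E., Shalem, B.: Feasible sampling of non-strict turnstile data streams (2012). arXiv:1209.5566
2. Benjamini, I., Gurel-Gurevich, O., Peled, R.: On k-wise independent distributions and Boolean functions (2012). arXiv:1201.3261
3. Broder, A.Z., Charikar, M., Frieze, A.M., Mitzenmacher, M.: Min-wise independent permutations. J. Comput. Syst. Sci. **60**(3), 630–659 (2000)
4. Chen, X., Huang, S., Li, X., Wang, H.: Bounded independence for k-min-wise hashing: tight bounds and limitations of structured hashing (2026). arXiv:2607.27157
5. Cormode, G., Firmani, D.: A unifying framework for ℓ₀-sampling algorithms. Distrib. Parallel Databases **32**, 315–335 (2014)
6. Cormode, G., Muthukrishnan, S., Rozenbaum, I.: Summarizing and mining inverse distributions on data streams via dynamic inverse sampling. In: International Conference on Very Large Data Bases, pp. 25–36 (2005)
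7. Feigenblat, G., Porat, E., Shiftan, A.: Exponential time improvement for min-wise based algorithms. In: ACM-SIAM Symposium on Discrete Algorithms (2011)
8. Frahling, G., Indyk, P., Sohler, C.: Sampling in dynamic data streams and applications. In: Symposium on Computational Geometry, pp. 142–149 (2005)
9. Indyk, P.: A small approximately min-wise independent family of hash functions. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 454–456 (1999)
10. Jowhari, H., Sağlam, M., Tardos, G.: Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In: ACM Principles of Database Systems, pp. 49–58 (2011)
11. Kapralov, M., Nelson, J., Pachocki, J., Wang, Z., Woodruff, D.P., Yahyazadeh, M.: Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. In: IEEE Symposium on Foundations of Computer Science (2017)
12. Monemizadeh, M., Woodruff, D.P.: 1-pass relative-error $L_p$-sampling with applications. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 1143–1160 (2010)
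13. Pătraşcu, M., Thorup, M.: On the k-independence required by linear probing and minwise independence. ACM Trans. Algorithms **12**(1) (2016)
14. Špalek, R.: A dual polynomial for OR (2008). arXiv:0803.4516
15. Thorup, M.: Bottom-k and priority sampling, set similarity and subset sums with minimal independence. In: ACM Symposium on Theory of Computing (2013)
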